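# Inadmissibility and Minimax Rates for Fréchet Means on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample Fréchet mean is the standard average of data in hyperbolic space $\mathbb H^d$ or in the space $\mathrm{SPD}(p)$ of positive definite matrices, and it is the maximum likelihood estimator of the center of a Riemannian Gaussian. We determine when it is minimax and when it is admissible for squared geodesic loss. Among simply connected symmetric spaces of nonpositive curvature, it is minimax only on flat spaces and admissible only on $\mathbb R$ and $\mathbb R^2$. On every curved space, one geodesic step improves every equivariant estimator by a uniform margin. This holds for every sample size, and with two or more observations the noise level $\sigma$ need not be known. We then identify an exactly minimax estimator and show that its advantage is unbounded. For one observation in $\mathbb H^d$, maximum likelihood has risk of order $d\sigma^2+d^2\sigma^4$, while the minimax risk is of order $\sigma^2+\min\{d\sigma^2,1\}$. On $\mathrm{SPD}(p)$ with $\sigma=1$, the risk falls from order $p^3$ to $O(p\log^2p)$. Finally, we compute the limiting minimax risk over every ball of $\mathbb H^d$ as $d\to\infty$, and give a closed-form James–Stein estimator that attains it for all radii at once.

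## 1 Introduction

Learning with manifold-valued data usually begins with averaging. Given $X_1,\dots,X_n$ in a Riemannian manifold $M$, the sample Fréchet mean $\bar X$ minimizes $\sum_i\operatorname{dist}^2(\cdot,X_i)$. It is used to classify covariance matrices (Barachant et al., 2012) and to normalize the layers of matrix-valued networks (Brooks et al., 2019). It is also the maximum likelihood estimator for the Riemannian Gaussian, a common model for positive definite matrices (Said et al., 2017) and hyperbolic latent variables (Mathieu et al., 2019).

In $\mathbb R^d$, the Gaussian sample mean is minimax, and it is admissible exactly when $d\le2$ (Stein, 1956; Lehmann and Casella, 1998). To our knowledge, the corresponding question on curved spaces has remained open: *is the sample Fréchet mean of a Riemannian Gaussian admissible or minimax, and if not, how much can be gained?* We show that it is neither on any non-flat, simply connected symmetric space of nonpositive curvature. We also show that the minimax risk is governed by a different quantity than in flat space. With one observation, it is determined by the *fluctuation* of the size of the noise, up to a term that depends only on $M$. The size of the noise itself does not enter. This gives sharp rates on $\mathbb H^d$ for all $n,d,\sigma$, polynomial gains on $\mathrm{SPD}(p)$, and a hyperbolic version of Pinsker's theorem.

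**Related works.** Sturm (2003) and Le Gouic et al. (2023) bound the error of empirical means by the Fréchet variance divided by $n$, and Chen (2024) obtains optimal rates in $n$ for radial models. Shrinkage on manifolds has mostly been studied for the simultaneous estimation of many means. Yang et al. (2020) use the flat log-Euclidean metric on $\mathrm{SPD}(p)$, and Yang and Vemuri (2020) treat Lie groups.

The closest work is McCormack and Hoff (2022), whose geodesic James–Stein estimator dominates the unbiased estimator in Hadamard spaces once there are sufficiently many means. Its displacement tends to zero far from the shrinkage target, so it cannot lower the worst-case risk in our model. McCormack and Hoff (2023) derive the best isometry-equivariant estimator, which Theorem 1 also dominates. Komaki (2006) shows that negative curvature permits asymptotic improvements in Kullback–Leibler prediction, already in dimension two.

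We use several classical ideas. Equivariant rules can fail to be minimax when the group is not amenable, as in the free-group example of Peisakoff (1950); see Bondar and Milnes (1981). For the Wishart model, James and Stein (1961) obtained a minimax covariance estimator by passing to triangular matrices, and Takemura (1984) averaged it over rotations. Theorem 2 is the Hunt–Stein argument (Kiefer, 1957) carried out in our setting. Lemma 6.2 is a geometric form of the comparison between singular values and triangular factors that appears in the analysis of the QR algorithm (Wilkinson, 1965). The formula in Theorem 4 extends one of Pinsker (1980), and its proof extends Stein's right-triangle picture (see Brown and Zhao, 2012).

## 2 Basics and Problem Formulation

### 2.1 Symmetric Space Basics

Let $M$ be a simply connected symmetric space of dimension $d$, with sectional curvatures in $[-\kappa^2,0]$. It splits as $\mathbb R^{d_0}\times M'$, where $M'$ is of noncompact type. Unless stated otherwise, $M$ is not flat. Let $G=\mathbb R^{d_0}\times\mathrm{Isom}_0(M')$. Fix $o\in M$, and let $K\subset G$ be its stabilizer, with Haar probability measure $dk$.

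Let $\mathfrak a\subset T_oM$ be tangent to a maximal flat. Its dimension $r$ is the *rank*. The translations $e^v$, $v\in\mathfrak a$, along this flat form a group $A$. List the positive roots with multiplicity as $\alpha_1,\dots,\alpha_{d-r}\in\mathfrak a$, and set
$$\mathfrak a_+=\{v:\langle\alpha_j,v\rangle\ge0\ \ \forall j\},\qquad \beta=\sum_j\alpha_j,\qquad h=|\beta|>0.$$

We use two coordinate systems. In *polar* coordinates, $x=ke^{H(x)}o$ with $k\in K$ and a unique $H(x)\in\mathfrak a_+$. For *horospherical* coordinates, let $N$ be the nilpotent group of the negative roots and put $S=NA$. Then $x=s(x)o$ for a unique $s(x)=ue^{a(x)}\in S$ with $u\in N$. Define the *shift*
$$\Phi_v(x)=s(x)e^{-v}o,\qquad v\in\mathfrak a.$$
It commutes with the action of $S$, and $\operatorname{dist}(\Phi_vx,\Phi_{v'}x)=|v-v'|$. Our two examples are the following.

- **Hyperbolic space $\mathbb H^d$, $d\ge2$, of curvature $-1$.** Here $r=1$, $h=d-1$ and $H(x)=\operatorname{dist}(o,x)$. In the upper half-space with $o=(0,1)$, the coordinate $a(x)$ is minus the logarithm of the height, and $\Phi_v$ multiplies the height by $e^v$.
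- **$\mathrm{SPD}(p)$, $p\ge2$, with $\operatorname{dist}(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_F$ and $o=I$.** Here $d=p(p+1)/2$ and $r=p$. The roots are $(e_i-e_j)/2$ for $i<j$, so $\beta_i=(p+1-2i)/2$ and $h^2=p(p^2-1)/12$. The vector $H(x)$ lists the log-eigenvalues in decreasing order. If $x=TT^\top$ is the Cholesky factorization, then $\Phi_v(x)=T\operatorname{diag}(e^{-v_i})T^\top$.

### 2.2 Location Models

**Assumption 1 (Isotropic noise).** The parameter is $\theta=go$ with $g\in G$. We observe $X_i=gZ_i$, where $Z_1,\dots,Z_n$ are independent copies of a point $Z$ whose law is $K$-invariant and satisfies $V:=\mathbb E\operatorname{dist}^2(Z,o)<\infty$.

By isotropy, the law $P_\theta$ of the sample does not depend on the choice of $g$. Our main special case is the following.

**Assumption 2 (Riemannian Gaussian).** The $X_i$ are independent with density $f_\theta(x)\propto\exp(-\operatorname{dist}^2(x,\theta)/2\sigma^2)$ with respect to Riemannian volume.

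The noise law is known unless we say otherwise. The risk of an estimator $\delta$ and the minimax risk are
$$\mathcal R(\theta,\delta)=\mathbb E_\theta\operatorname{dist}^2(\delta,\theta),\qquad \mathcal R_n^*=\inf_\delta\sup_{\theta\in M}\mathcal R(\theta,\delta).$$
An estimator is *inadmissible* if another has no larger risk at any $\theta$ and smaller risk at some $\theta$. An estimator $Y$ is *equivariant* if $Y(gx_1,\dots,gx_n)=gY(x_1,\dots,x_n)$ for all $g\in G$, and a real statistic is *invariant* if this action leaves it unchanged. The mean $\bar X$ is equivariant. It has finite risk because $\operatorname{dist}(\bar X,\theta)\le\max_i\operatorname{dist}(X_i,\theta)$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

## 3 Inadmissibility: General Symmetric Spaces

Define
$$b(x)=\frac{\langle\beta,a(x)\rangle}{h},\qquad \bar b(x)=\int_Kb(kx)\,dk,\qquad Y^t=\operatorname{Exp}_Y\big(-t\operatorname{grad}\bar b(Y)\big).$$
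The function $\bar b$ is convex and minimized at $o$, so $Y^t$ is a shrinkage estimator. On $\mathbb H^2$, it moves $Y$ in the direction of $o$ by the distance $t\tanh(\operatorname{dist}(o,Y)/2)$. Let $\rho(y)$ be the distance between the $M'$-components of $y$ and $o$, and put $\psi(y)=-\langle\operatorname{grad}\bar b(y),\operatorname{Log}_yo\rangle$.

**Theorem 1 (Uniform domination).** *Let $Y$ be an equivariant estimator with finite risk.*

1. *Let Assumption 1 hold, and suppose that $\mu:=\mathbb E_o\rho(Y)>0$. Then $m:=\mathbb E_o\psi(Y)>0$, and the step $t=m/(1+2\kappa\mu)$ gives*
$$\mathcal R(\theta,Y^t)\le\mathcal R(\theta,Y)-\frac{m^2}{1+2\kappa\mu}\qquad\text{for all }\theta.$$
*Under Assumption 2, the condition $\mu>0$ always holds.*

2. *Let Assumption 2 hold with $n\ge2$ and $\sigma$ unknown. There are $\varepsilon,c>0$, depending only on $M$ and $n$, such that the step $t=\varepsilon\min\{1,\operatorname{dist}^2(X_1,X_2)\}$ gives*
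$$\mathcal R(\theta,Y^t)\le\mathcal R(\theta,Y)-c\min\{\sigma^4,1\}\qquad\text{for all }\theta\text{ and }\sigma.$$

The Euclidean James–Stein gain vanishes as $\theta$ moves away from the target. Here the gain is bounded below, so $Y$ is not minimax. Combining this with the classical flat case gives a complete classification.

**Corollary 3.1.** *Let Assumption 2 hold, with $M$ possibly flat. For every $n$ and $\sigma$, the sample Fréchet mean is minimax if and only if $M$ is flat. It is admissible if and only if $M$ is $\mathbb R$ or $\mathbb R^2$.*

## 4 Minimax Rates: General Symmetric Spaces

The Fréchet mean of a probability measure is the minimizer of its expected squared distance. We first identify a minimax estimator.

**Theorem 2 (Exact minimax estimator).** *Let Assumption 1 hold. If the observations have densities $f_\theta$, then the Fréchet mean of the probability measure proportional to*
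$$e^{-\langle\beta,a(\theta)\rangle}\prod_{i=1}^nf_\theta(X_i)\;d\mathrm{vol}(\theta)\tag{1}$$
*is minimax. For $n=1$, with or without densities,*
$$\mathcal R_1^*=\min_{y\in M}\mathbb E\operatorname{dist}^2\big(y,s(Z)^{-1}o\big).\tag{2}$$
*On $\mathbb H^d$ and $\mathrm{SPD}(p)$, this value is attained by $\Phi_v(X_1)$ for a constant $v$.*

To evaluate the risk, let
$$\nu^2=\mathbb E|H(Z)-\mathbb EH(Z)|^2.$$
This is the variance of the noise radius on $\mathbb H^d$, and the total variance of the ordered log-eigenvalues on $\mathrm{SPD}(p)$.

**Theorem 3 (Minimax risk).** *There is a constant $w<\infty$, depending only on $M$, such that every noise law in Assumption 1 satisfies*
$$\nu-2w\le\sqrt{\mathcal R_1^*}\le\nu+2w.$$
*The estimator $\Phi_{\mathbb EH(Z)}(X_1)$ satisfies the upper bound. Under Assumption 2, moreover,*
$$\mathcal R_n^*\le\frac{3(\sqrt r\,\sigma+2w)^2}{n}\quad\text{for all }n,$$
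*and as $\sigma\to\infty$ we have $\mathcal R_1^*\sim r\sigma^2$, whereas $\mathcal R(\theta,X_1)\sim h^2\sigma^4$.*

The risk of $X_1$ is $|\mathbb EH(Z)|^2+\nu^2$. Theorem 3 removes the first term at a cost that does not depend on the noise. We show that $w\lesssim1$ on $\mathbb H^d$ and $w\lesssim\sqrt p\log p$ on $\mathrm{SPD}(p)$, which yields explicit rates.

**Proposition 4.1.** *On $\mathbb H^d$, under Assumption 2, we have $\mathcal R(\theta,X_1)\asymp d\sigma^2+d^2\sigma^4$ and*
$$\mathcal R_n^*\asymp\frac{\min\{d\sigma^2,1\}}{n}+\sigma^2\,\mathbf 1\{n=1\}.$$
*For $n\ge2$, the bound $\mathcal R_n^*\lesssim1/n$ holds under Assumption 1 alone.*

**Proposition 4.2.** *On $\mathrm{SPD}(p)$, under Assumption 2, we have $\mathcal R(\theta,X_1)\asymp p^2\sigma^2+p^3\sigma^4$. If $p\sigma^2\le1$, then $\mathcal R_n^*\asymp p^2\sigma^2/n$. If $p\sigma^2>1$, then*
$$\frac pn\lesssim\mathcal R_n^*\lesssim\frac{p(\sigma^2+\log^2p)}{n}.$$
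*Furthermore, $\mathcal R_1^*\asymp p\sigma^2$ when $\sigma\ge C\log p$, for a universal constant $C$.*

**Remark 1.** Proposition 4.2 determines the rate up to a factor $\log^2p$ when $n=1$ or $\sigma\lesssim\log p$. We do not close this gap, and for $n\ge2$ we do not match the term $p\sigma^2/n$ when $\sigma\gg\log p$. The estimator (1) is exactly minimax in all of these regimes. We do not claim that our estimators are themselves admissible.

## 5 Minimax Rates: High-Dimensional Hyperbolic Space

In high dimension, we obtain exact constants.

**Assumption 3 (Concentrated radius).** We have $M=\mathbb H^d$ with $d\to\infty$ and $n$ fixed. Assumption 1 holds, and $\operatorname{dist}(Z,o)\to R$ in $L^2$ for a constant $R\in(0,\infty)$.

This covers Riemannian Gaussians with $d\sigma^2\to R\tanh R$ (see Appendix C.2). Put
$$J=n\coth^2R,\qquad \Psi(x)=\operatorname{artanh}^2(x^{-1/2})\quad\text{for }1<x\le\infty.$$
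Let $L=\operatorname{dist}(o,\bar X)$. The *hyperbolic James–Stein estimator* $\hat\theta$ is the point of the segment $[o,\bar X]$ defined by
$$\tanh\operatorname{dist}(o,\hat\theta)=\Big(1-\frac1{(J-1)\sinh^2L}\Big)_+\tanh L.\tag{3}$$

**Theorem 4 (Exact asymptotics).** *Under Assumption 3, the risk of $\bar X$ tends to $\Psi(J)$. For every $D\in(0,\infty]$,*
$$\inf_\delta\ \sup_{\operatorname{dist}(o,\theta)\le D}\mathcal R(\theta,\delta)\longrightarrow\Psi(J+\coth^2D).$$
*The estimator (3) attains this limit for all $D$ simultaneously:*
$$\sup_{\theta\in\mathbb H^d}\Big|\mathcal R(\theta,\hat\theta)-\Psi\big(J+\coth^2\operatorname{dist}(o,\theta)\big)\Big|\longrightarrow0.$$

For small $R$ and $D$, the limit is approximately Pinsker's value $(n/R^2+1/D^2)^{-1}$. For $D=\infty$, it is $\Psi(J+1)$. Each observation contributes $\coth^2R$ to $J$, so giving up equivariance is worth exactly one additional observation at infinite distance. The effect is largest for small $n$. When $n=1$, the risk of $X_1$ tends to $R^2$, while the limiting minimax risk is below $\Psi(2)<0.78$ for every $R$.

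## 6 Proof Sketch and Intermediate Results

The argument has three steps.

1. (*A small step*) The field $-\operatorname{grad}\bar b$ is bounded and has constant negative divergence, which is impossible in flat space. Following it lowers the risk at the same first-order rate for every $\theta$.
2. (*A long step*) A random geodesic from $\theta$ stays close to a flat that the shifts preserve. A shift can therefore retrace it with an error that does not grow with its length.
3. (*Lower bounds*) We use amenability of $S$, integration by parts, and a reflection that fixes the data.

### 6.1 Risk Along a Geodesic Step

**Lemma 6.1.** *There is $c_M>0$ such that $c_M\min\{\rho^2,\rho\}\le\psi\le\rho$. Under Assumption 1, let $Y$ be equivariant with finite risk, and let $t\ge0$ be a bounded invariant statistic. Then, for all $\theta$,*
$$\mathcal R(\theta,Y^t)-\mathcal R(\theta,Y)\le\mathbb E_o\big[-2t\psi(Y)+t^2(1+\kappa\rho(Y)+\kappa t)\big].\tag{4}$$

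### 6.2 Retracing the Noise

Almost every $k\in K$ has a Bruhat factor $\ell(k)\in N$, recalled in Appendix A. On $\mathrm{SPD}(p)$, it is the unit lower triangular factor in the LU decomposition of $k$. The constant in Theorem 3 is defined by
$$\omega(k)=\operatorname{dist}(o,\ell(k)o),\qquad w^2=\int_K\omega(k)^2\,dk.$$

**Lemma 6.2.** *We have $w<\infty$. For almost every $k$ and all $H\in\mathfrak a_+$, writing $\ell=\ell(k)$,*
$$\operatorname{dist}(ke^Ho,\ell e^Ho)\le\omega(k),\qquad\operatorname{dist}(e^{-H}o,\ell e^{-H}o)\le\omega(k),\tag{5}$$
$$|a(ke^Ho)-H|\le\operatorname{dist}\big(\Phi_H(ke^Ho),o\big)\le2\omega(k).\tag{6}$$

### 6.3 Gaussian Estimates

**Lemma 6.3.** *Under Assumption 2, the following hold.*

1. $\max\{d\sigma^2,h^2\sigma^4\}\le V\le2d\sigma^2+h^2\sigma^4$.
2. $\frac1{6n}\min\{d\sigma^2,d^2/h^2\}\le\mathcal R_n^*\le V/n$.
3. *If $H^*$ is the mode of $H(Z)$, then $\nu^2\le\mathbb E|H(Z)-H^*|^2\le r\sigma^2$. As $\sigma\to\infty$, $\nu^2\sim r\sigma^2$. On $\mathbb H^d$ and $\mathrm{SPD}(p)$, we have $\nu^2\ge r\sigma^2/(16e)$ whenever $\sigma\ge4$.*

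## References

- A. Barachant, S. Bonnet, M. Congedo, and C. Jutten. Multiclass brain–computer interface classification by Riemannian geometry. *IEEE Trans. Biomed. Eng.*, 2012.
- J. Bondar and P. Milnes. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, 1981.
- D. Brooks, O. Schwander, F. Barbaresco, J.-Y. Schneider, and M. Cord. Riemannian batch normalization for SPD neural networks. *NeurIPS*, 2019.
- L. Brown and L. Zhao. A geometrical explanation of Stein shrinkage. *Statist. Sci.*, 2012.
- H. Chen. Riemannian radial distributions on Riemannian symmetric spaces: optimal rates of convergence for parameter estimation. arXiv preprint, 2024.
- P. Eberlein. *Geometry of Nonpositively Curved Manifolds*. University of Chicago Press, 1996.
- S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.
- W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1961.
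- P. Jupp. A van Trees inequality for estimators on manifolds. *J. Multivariate Anal.*, 2010.
- J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.*, 1957.
- F. Komaki. Shrinkage priors for Bayesian prediction. *Ann. Statist.*, 2006.
- T. Le Gouic, Q. Paris, P. Rigollet, and A. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.*, 2023.
- E. Lehmann and G. Casella. *Theory of Point Estimation*. Springer, 1998.
- E. Mathieu, C. Le Lan, C. Maddison, R. Tomioka, and Y. W. Teh. Continuous hierarchical representations with Poincaré variational auto-encoders. *NeurIPS*, 2019.
- A. McCormack and P. Hoff. The Stein effect for Fréchet means. *Ann. Statist.*, 2022.
- A. McCormack and P. Hoff. Equivariant estimation of Fréchet means. *Biometrika*, 2023.
- A. Paterson. *Amenability*. American Mathematical Society, 1988.
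- M. Peisakoff. *Transformation Parameters*. PhD thesis, Princeton University, 1950.
- M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- S. Said, L. Bombrun, Y. Berthoumieu, and J. Manton. Riemannian Gaussian distributions on the space of symmetric positive definite matrices. *IEEE Trans. Inf. Theory*, 2017.
- C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*, 1956.
- K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.
- A. Takemura. An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba J. Math.*, 1984.
- J. Wilkinson. *The Algebraic Eigenvalue Problem*. Oxford University Press, 1965.
- C.-H. Yang, H. Doss, and B. Vemuri. An empirical Bayes approach to shrinkage estimation on the manifold of symmetric positive-definite matrices. arXiv:2007.02153, 2020.
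- C.-H. Yang and B. Vemuri. Shrinkage estimation of the Fréchet mean in Lie groups. arXiv:2009.13020, 2020.

---

# Appendix

## A Additional Background for Symmetric Spaces

Facts (F1)–(F5) are standard; see Helgason (1984) and Eberlein (1996).

**(F1) Comparison.** The distance between two constant-speed geodesics is a convex function of time. If it is bounded on $[0,\infty)$, it is therefore nonincreasing. The Hessian of $\frac12\operatorname{dist}^2(\cdot,\theta)$ is at most $1+\kappa\operatorname{dist}(\cdot,\theta)$.

**(F2) Horospherical coordinates.** We have $G=SK$, and $S$ is solvable. The map $a$ is 1-Lipschitz, and $a(sx)=a(so)+a(x)$ for $s\in S$. When $S$ is identified with $M$, volume is a left Haar measure and $e^{-\langle\beta,a\rangle}d\mathrm{vol}$ is a right Haar measure.

**(F3) Busemann functions.** We have $\langle\alpha_j,\beta\rangle>0$ for all $j$. The function $b$ is smooth and convex, with $|\operatorname{grad}b|=1$ and $\Delta b=h$. It is a sum of functions on the irreducible factors of $M'$, each with a positive constant Laplacian. The group $K$ is compact and connected, and it acts irreducibly on the tangent space of each such factor.

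**(F4) Polar coordinates.** Volume is proportional to $\prod_j\sinh\langle\alpha_j,H\rangle\,dH\,dk$. The Jacobian of $\operatorname{Exp}_o$ at $v$ lies in $[1,e^{h|v|}]$, and
$$\tfrac12\Delta\operatorname{dist}^2(o,\cdot)=r+\sum_j\langle\alpha_j,H\rangle\coth\langle\alpha_j,H\rangle\in[d,\ d+h|H|].$$

**(F5) Bruhat decomposition.** Let $P$ be the group generated by $A$, its centralizer in $K$, and the positive root groups. Almost every $k\in K$ factors uniquely as $k=\ell(k)q$ with $\ell(k)\in N$ and $q\in P$. For $H\in\mathfrak a_+$, $q\in P$ and $s\in S$, both $e^{-\tau H}qe^{\tau H}$ and $e^{\tau H}se^{-\tau H}$ stay bounded as $\tau\to\infty$.

**(F6) Averaging** (Sturm, 2003). A law with a finite second moment has a unique Fréchet mean. This mean lies in the closed convex hull of the support and is 1-Lipschitz in the Wasserstein distance. If $Y_1,\dots,Y_j$ are i.i.d. with Fréchet mean $y$, their inductive mean $\tilde Y_j$ satisfies
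$$\mathbb E\operatorname{dist}^2(\tilde Y_j,y)\le\mathbb E\operatorname{dist}^2(Y_1,y)/j.$$
Here $\tilde Y_1=Y_1$, and $\tilde Y_i$ lies a fraction $1/i$ of the way from $\tilde Y_{i-1}$ to $Y_i$.

**(F7) Amenability** (Paterson, 1988). Let $\lambda$ be a right Haar measure on the solvable group $S$. There are compact sets $F_j$ of positive measure such that $\lambda(F_j\setminus F_jz)/\lambda(F_j)\to0$ for every $z\in S$.

## B Proof of Main Theorems

### B.1 Proof of Lemma 6.1

The function $\bar b$ is convex and $K$-invariant, depends only on the $M'$-component, and has gradient of norm at most one. This gives $\psi\le\rho$.

By irreducibility in (F3), $\operatorname{grad}\bar b(o)=0$, and the Hessian of $\bar b$ at $o$ is scalar on each factor of $M'$. Each scalar is positive because the corresponding Laplacian is positive. Hence there are $c>0$ and $\tau_0\le1$ such that the restriction $\phi$ of $\bar b$ to any unit-speed ray from $o$ in $M'$ satisfies $\phi'(\tau)\ge c\min\{\tau,\tau_0\}$. Since $\psi=\rho\,\phi'(\rho)$, the lower bound on $\psi$ follows.

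For a smooth function $f$ with bounded gradient, put
$$\Lambda_\theta(f)=-\mathbb E_\theta\big[t\langle\operatorname{grad}f(Y),\operatorname{Log}_Y\theta\rangle\big].$$
Equivariance gives $\Lambda_{g\theta}(f)=\Lambda_\theta(f\circ g)$. Let $\theta=go$ and $k\in K$, and write $kg=sk'$ with $s\in S$ and $k'\in K$. By (F2), $b\circ s-b$ is constant, so
$$\Lambda_\theta(b\circ k)=\Lambda_o(b\circ s\circ k')=\Lambda_o(b\circ k')=\Lambda_o(b).$$
Averaging over $k$ shows that $\Lambda_\theta(\bar b)$ does not depend on $\theta$. It therefore equals $\mathbb E_o[t\psi(Y)]$.

The step changes only the $M'$-component and has speed at most one. Write $\operatorname{dist}'$ for the distance between $M'$-components. Taylor's formula and (F1), applied in $M'$, give
$$\operatorname{dist}^2(Y^t,\theta)\le\operatorname{dist}^2(Y,\theta)+2t\langle\operatorname{grad}\bar b(Y),\operatorname{Log}_Y\theta\rangle+t^2\big(1+\kappa\operatorname{dist}'(Y,\theta)+\kappa t\big).$$
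The law of $(t,\operatorname{dist}'(Y,\theta))$ does not depend on $\theta$. Taking expectations proves (4). ∎

### B.2 Proof of Lemma 6.2

Write $k=\ell q$. The function
$$\tau\mapsto\operatorname{dist}(ke^{\tau H}o,\ell e^{\tau H}o)=\operatorname{dist}(e^{-\tau H}qe^{\tau H}o,o)$$
is bounded by (F5), so it is nonincreasing by (F1). Its value at zero is $\omega(k)$, which proves the first bound in (5).

The same reasoning applied to $\operatorname{dist}(se^{-\tau H}o,s'e^{-\tau H}o)$, for $s,s'\in S$, shows that $\Phi_H$ is 1-Lipschitz. Applying $\Phi_H$ to $o$ and $\ell o$ gives the second bound in (5).

Since $\Phi_H(\ell e^Ho)=\ell o$, the point $\Phi_H(ke^Ho)$ is within $\omega(k)$ of $\ell o$, and hence within $2\omega(k)$ of $o$. The first inequality of (6) holds because $a(\Phi_Hx)=a(x)-H$ and $a$ is 1-Lipschitz.

It remains to show that $w<\infty$. Decompose the Lie algebra of $\mathrm{Isom}_0(M')$ into eigenspaces of $\operatorname{ad}\beta$, in decreasing order of the eigenvalues. In an adapted orthonormal basis, $\operatorname{Ad}k$ is orthogonal and $\operatorname{Ad}k=\operatorname{Ad}\ell\cdot\operatorname{Ad}q$ is its block LU decomposition. By Cramer's rule, each nonzero entry of $\operatorname{Ad}\ell$ is a minor of $\operatorname{Ad}k$ divided by a leading principal minor.

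The numerators have absolute value at most one. Each denominator is a real-analytic function on the compact connected group $K$ and equals one at the identity. By Weierstrass preparation, the logarithm of its absolute value lies in $L^2(K)$. Finally, $\log\|\operatorname{Ad}\ell\|=\max_j\langle\alpha_j,H(\ell o)\rangle$ is at least a constant multiple of $\omega(k)$, because the roots span the part of $\mathfrak a$ tangent to $M'$. Thus $\omega\in L^2(K)$. ∎

### B.3 Proof of Lemma 6.3

Gaussian decay and (F4) justify each integration by parts below.

**Part 1.** We have $\operatorname{grad}f_o(x)=\sigma^{-2}f_o(x)\operatorname{Log}_xo$. Integration by parts gives
$$V=\sigma^2\,\mathbb E\big[\tfrac12\Delta\operatorname{dist}^2(o,\cdot)(Z)\big],\qquad\mathbb E\psi(Z)=\sigma^2\,\mathbb E\Delta\bar b(Z)=h\sigma^2.$$
By (F4),
$$d\sigma^2\le V\le d\sigma^2+h\sigma^2\sqrt V\le d\sigma^2+\tfrac12(V+h^2\sigma^4).$$
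Also, $\sqrt V\ge\mathbb E\psi(Z)=h\sigma^2$. These inequalities give the claim.

**Part 2.** The geodesic symmetry at $\theta$ preserves $f_\theta$. Thus $\theta$ is the Fréchet mean of $X_1$, and $\mathbb E_\theta\operatorname{Log}_\theta X_1=0$. The upper bound follows from (F6).

The lower bound is a van Trees inequality; compare Jupp (2010). Draw $\theta$ from $f_o$ and set $X_0=o$. The gradient in $\theta$ of the joint log-density is $\xi=\sigma^{-2}\sum_{i=0}^n\operatorname{Log}_\theta X_i$. Given $\theta$, the terms with $i\ge1$ are independent and centered, so $\mathbb E|\xi|^2=(n+1)V/\sigma^4$.

For fixed data, the field $\theta\mapsto\operatorname{Log}_\theta\delta$ has divergence at most $-d$ by (F4). Hence $\mathbb E\langle\operatorname{Log}_\theta\delta,\xi\rangle\ge d$ for every $\delta$ with finite Bayes risk. Cauchy–Schwarz and Part 1 give
$$\mathcal R_n^*\ge\frac{d^2\sigma^2}{(n+1)(2d+h^2\sigma^2)}\ge\frac1{6n}\min\{d\sigma^2,d^2/h^2\}.$$

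**Part 3.** By (F4), $H=H(Z)$ has density proportional to $e^{-U}$, where
$$U(H)=\frac{|H|^2}{2\sigma^2}-\sum_j\log\sinh\langle\alpha_j,H\rangle.$$
The function $U$ is $\sigma^{-2}$-strongly convex, and $e^{-U}$ vanishes on the boundary of $\mathfrak a_+$. Therefore
$$r=\mathbb E\langle H-H^*,\nabla U(H)\rangle\ge\sigma^{-2}\,\mathbb E|H-H^*|^2.$$

Completing the square shows that $y=(H-\sigma^2\beta)/\sigma$ has density proportional to $e^{-|y|^2/2}\Theta(y)$, where
$$\Theta(y)=\prod_j\big(1-e^{-2\langle\alpha_j,\sigma^2\beta+\sigma y\rangle}\big)_+\in[0,1].$$
By (F3), $\Theta\to1$ pointwise as $\sigma\to\infty$. Dominated convergence gives $\nu^2\sim r\sigma^2$.

Now let $\sigma\ge4$ and $\|y\|_\infty\le1$. On $\mathbb H^d$, we have $\Theta(y)\ge1-(d-1)e^{-24(d-1)}\ge\frac12$. On $\mathrm{SPD}(p)$, we have $\Theta(y)\ge\prod_{i<j}(1-e^{-8(j-i)})\ge2^{-p}$. In both cases, the standard Gaussian integral of $\Theta$ is at least $4^{-r}$.

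The density of $H$ is therefore at most $4^r(2\pi\sigma^2)^{-r/2}$, so its entropy is at least $\frac r2\log(2\pi\sigma^2/16)$. Gaussians maximize entropy at a given variance, so the entropy is at most $\frac r2\log(2\pi e\nu^2/r)$. Comparing the two bounds completes the proof. ∎

### B.4 Proof of Theorem 1

**Part 1.** Lemma 6.1 gives $0<m\le\mu$, so $t\le\mu$. The right side of (4) is then at most $-2tm+t^2(1+2\kappa\mu)$, which is the stated bound.

If $\mu=0$, equivariance implies that $Y$ recovers the $M'$-component of $\theta$ almost surely under every $P_\theta$. This is impossible under Assumption 2, where these laws are mutually absolutely continuous.

**Part 2.** Constants here depend only on $M$ and $n$. Put $\tau=\min\{1,\operatorname{dist}^2(X_1,X_2)\}$ and $\bar\sigma=\min\{\sigma,1\}$. Lemma 6.1 gives $\rho\le1+\psi/c_M$. For $\varepsilon\le\min\{1,c_M/\kappa\}$, the right side of (4) is therefore at most
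$$-\varepsilon\,\mathbb E_o[\tau\psi(Y)]+\varepsilon^2(1+2\kappa)\,\mathbb E_o\tau^2.\tag{7}$$

By (F4), $f_o\le(2\pi\sigma^2)^{-d/2}e^{-\operatorname{dist}^2(o,\cdot)/2\sigma^2}$. Together with the upper bound on the Jacobian, this gives $\mathbb E\operatorname{dist}^4(Z,o)\le C\sigma^4$ for $\sigma\le1$. Hence $\mathbb E_o\tau^2\le C\bar\sigma^4$ for all $\sigma$. The same density bound gives
$$P_o\big(\operatorname{dist}(X_1,X_2)<\eta\big)\le C(\eta/\sigma)^d\le\tfrac18$$
for $\eta=c_0\bar\sigma$, provided that $c_0\le1$ is small.

Next, choose $\theta$ at distance $2\eta$ from $o$ within $M'$. Differentiating the likelihood along the segment $[o,\theta]$ and using Lemma 6.3(1), we obtain
$$\mathrm{TV}(P_o,P_\theta)\le\frac{\eta\sqrt{nV}}{\sigma^2}\le c_0\sqrt{n(2d+h^2)}\le\tfrac12,$$
after decreasing $c_0$. The events $\{\operatorname{dist}'(Y,o)<\eta\}$ and $\{\operatorname{dist}'(Y,\theta)<\eta\}$ are disjoint. By equivariance, they have equal probabilities under $P_o$ and $P_\theta$, respectively. This common probability is therefore at most $\frac34$.

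With probability at least $\frac18$, we thus have both $\rho(Y)\ge\eta$ and $\tau\ge\eta^2$. It follows that $\mathbb E_o[\tau\psi(Y)]\ge c_M\eta^4/8$. For small $\varepsilon$, the expression (7) is at most $-c\bar\sigma^4$. ∎

### B.5 Proof of Theorem 2

Write $\theta=so$ and $X_i=sZ_i$ with $s\in S$. Define
$$z=s(Z_1),\qquad\check Z=z^{-1}o,\qquad W=(z^{-1}Z_i)_{i\le n}=(s(X_1)^{-1}X_i)_{i\le n}.$$
Then the sample is $szW$, and $\theta=sz\check Z$. The point $\check Z$ has a finite second moment, since $\operatorname{dist}(\check Z,o)=\operatorname{dist}(Z_1,o)$. Let $\zeta(W)$ be its conditional Fréchet mean given $W$. The estimator $\delta^*=s(X_1)\zeta(W)$ has constant risk
$$B=\mathbb E\min_y\mathbb E\big[\operatorname{dist}^2(y,\check Z)\mid W\big].$$

**Minimaxity.** Let $\Gamma_c=\min\{\operatorname{dist}^2,c\}$, and define $B_c$ in the same way as $B$, with this loss. Let $\delta$ be any estimator and let $F=F_j$ be as in (F7). Right invariance of $\lambda$ gives
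$$\begin{aligned}\sup_\theta\mathcal R(\theta,\delta)&\ge\frac1{\lambda(F)}\,\mathbb E\int_F\Gamma_c\big(\delta(szW),sz\check Z\big)\,d\lambda(s)\\&=\frac1{\lambda(F)}\,\mathbb E\int_{Fz}\Gamma_c\big(s^{-1}\delta(sW),\check Z\big)\,d\lambda(s)\\&\ge B_c-c\,\mathbb E\frac{\lambda(F\setminus Fz)}{\lambda(F)}.\end{aligned}$$
The last line replaces $Fz$ by $F$ and uses that, for fixed $s$, the point $s^{-1}\delta(sW)$ is a function of $W$. Letting $j\to\infty$ yields $\mathcal R_n^*\ge B_c$.

Fix $W$, and choose a ball $O$ of conditional probability at least $\frac12$. The conditional expected loss at $y$ is at least $\frac12\min\{c,\operatorname{dist}^2(y,O)\}$. Its minimizers therefore stay in one compact set for large $c$. Dini's theorem on this set, followed by monotone convergence, gives $B_c\uparrow B$. Thus $\delta^*$ is minimax, and (2) follows.

**The formula (1).** The element $z$ has density $f_o(zo)=f_{\check Z}(o)$ with respect to left Haar measure. Inversion turns left Haar measure into right Haar measure. Moreover, $W_1=o$, and given $\check Z$ the points $W_2,\dots,W_n$ are independent with density $f_{\check Z}$. By (F2), the conditional law of $\check Z$ is therefore (1) evaluated at the data $W$. Each element of $S$ multiplies $e^{-\langle\beta,a\rangle}$ by a constant, so translating by $s(X_1)$ identifies $\delta^*$ with the stated estimator.

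**The two examples.** Let $n=1$. Consider the orthogonal maps of the horizontal coordinates on $\mathbb H^d$, and the conjugations by diagonal sign matrices on $\mathrm{SPD}(p)$. These isometries fix $o$, normalize $S$, and preserve the law of $Z$. They therefore preserve the law of $\check Z$ and fix its Fréchet mean $\zeta$. Their common fixed set is $Ao$. Hence $\zeta=e^{-v}o$ for some $v$, and $\delta^*=\Phi_v(X_1)$. ∎

### B.6 Proof of Theorem 3

By isotropy, we may write $Z=ke^Ho$, where $k$ is Haar distributed and independent of $H=H(Z)$. The estimator $\Phi_{\mathbb EH}(X_1)$ commutes with $S$, so its risk is constant. At $\theta=o$, (6) gives
$$\operatorname{dist}(\Phi_{\mathbb EH}Z,o)\le|H-\mathbb EH|+2\omega(k).$$
Minkowski's inequality proves the upper bound.

For the lower bound, recall that $a$ is 1-Lipschitz and $a(s(Z)^{-1}o)=-a(Z)$. By (2), $\sqrt{\mathcal R_1^*}$ is at least the standard deviation of $a(Z)$. By (6), this is at least $\nu-2w$.

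Now suppose that the law of $Z$ is invariant under the geodesic symmetry at $o$. This holds under Assumption 2, and for every isotropic law on $\mathbb H^d$. We may write $Z_1=k_1e^{H_1}o$ and $Z_2=k_2e^{-H_2}o$, where the $k_i$ are Haar distributed, the $H_i$ are copies of $H$, and all four are independent.

Put $k=k_2^{-1}k_1$, and consider the flat $\gamma(v)=k_2\ell(k)e^vo$. By (5),
$$o,\ Z_1,\ Z_2\ \text{ lie within }\omega(k)\text{ of }\ \gamma(0),\ \gamma(H_1),\ \gamma(-H_2),\ \text{ respectively.}\tag{8}$$
By (F1), the midpoint of $[Z_1,Z_2]$ is within $2\omega(k)+|H_1-H_2|/2$ of $o$. Its root mean square error is thus at most $2w+\nu$, and its Fréchet mean is $o$ by symmetry.

For $n\ge2$, apply (F6) to the midpoints of $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of observations. Together with the case $n=1$, this gives $\mathcal R_n^*\le3(\nu+2w)^2/n$. Parts 1 and 3 of Lemma 6.3 give the remaining claims. ∎

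## C Hyperbolic Space Results

### C.1 Proof of Proposition 4.1

**The constant $w$.** In the upper half-space, $\ell(k)$ is the horizontal translation that sends $0$ to the endpoint of the ray $\tau\mapsto ke^\tau o$. If this ray makes an angle $\varphi$ with the upward vertical, its endpoint has norm $\cot(\varphi/2)$. Hence
$$\omega(k)=2\operatorname{arsinh}\big(\tfrac12\cot(\varphi/2)\big)\le2\operatorname{arsinh}(1/\varphi).$$
The density of $\varphi$ is proportional to $\sin^{d-2}\varphi$, so $\mathbb P(\varphi\le x)\le x/\pi$ for $x\le\pi/2$. Thus $w\lesssim1$.

**Upper bound for $n\ge2$.** The estimators below commute with $S$, so we take $\theta=o$. Put $R_i=\operatorname{dist}(o,X_i)$ and $D_{ij}=\operatorname{dist}(X_i,X_j)$ for $i\ne j$. By (6), (8) and (F1), each of
$$a(X_i)-R_i,\qquad D_{ij}-R_i-R_j,\qquad\operatorname{dist}(o,[X_i,X_j])$$
has $L^2$ norm at most $2w$.

For $n=2$, let $\hat R=\frac12(D_{12}+a(X_1)-a(X_2))$. Then $\|\hat R-R_1\|_{L^2}\le3w$. By (6), $\Phi_{\hat R}(X_1)$ has root mean square error at most $5w$.

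For $n=3$, let $\hat R=\frac12(D_{12}+D_{13}-D_{23})\in[0,D_{12}]$. Again $\|\hat R-R_1\|_{L^2}\le3w$. Let $Y$ be the point of $[X_1,X_2]$ at distance $\hat R$ from $X_1$. Comparing $Y$ with the point of this segment closest to $o$ gives
$$\operatorname{dist}(Y,o)\le2\operatorname{dist}(o,[X_1,X_2])+|\hat R-R_1|.$$
The root mean square error is therefore at most $7w$. The law of $Y$ is $K$-invariant, so its Fréchet mean is $o$. Applying (F6) to disjoint triples gives $\mathcal R_n^*\le49w^2/\lfloor n/3\rfloor$ for all $n\ge3$.

**Gaussian rates.** Since $h=d-1$, Lemma 6.3 gives the risk of $X_1$ and the lower bound $\mathcal R_n^*\gtrsim\min\{d\sigma^2,1\}/n$. It also gives the matching upper bound when $d\sigma^2\le1$. When $d\sigma^2>1$, the upper bound follows from the preceding argument for $n\ge2$, and from Theorem 3 for $n=1$.

It remains to show that $\mathcal R_1^*\gtrsim\sigma^2$. If $\sigma$ exceeds a large universal constant, then $\nu-2w\gtrsim\sigma$ by Lemma 6.3(3), and Theorem 3 applies. Otherwise, $\sigma^2\lesssim\min\{d\sigma^2,1\}$. ∎

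### C.2 Proof of Theorem 4

For a Riemannian Gaussian, the mode of the radius solves $H^*\tanh H^*=(d-1)\sigma^2$. Lemma 6.3(3) therefore verifies Assumption 3 when $d\sigma^2\to R\tanh R$.

We use the Klein model centered at $\theta$. In this model, totally geodesic subspaces are affine, and a point at distance $x$ from $\theta$ has Euclidean norm $\tanh x$. Let $D=\operatorname{dist}(o,\theta)$. Then $o=\tanh(D)U_0$ and $X_i=\tanh(R_i)U_i$ for unit vectors $U_i$, where $U_1,\dots,U_n$ are independent and uniform. The Gram matrix of $U_0,\dots,U_n$ tends to the identity in probability, and $R_i\to R$.

We use the following elementary fact twice. The affine span of nonzero orthogonal vectors $x_i$ has squared Euclidean distance
$$\Big(\sum_i|x_i|^{-2}\Big)^{-1}\tag{9}$$
from the origin.

**The sample Fréchet mean.** In the limiting orthogonal configuration, $\bar X$ lies in the convex hull of the $X_i$ and is fixed by the isometries that permute them. It is therefore their Euclidean centroid, whose norm is $\tanh(R)/\sqrt n=J^{-1/2}$. By the continuity in (F6),
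$$\chi_d:=\operatorname{dist}(\bar X,\theta)\longrightarrow\chi:=\operatorname{artanh}(J^{-1/2})$$
in probability. The convergence also holds in $L^2$, because $\chi_d\le\max_iR_i$. The risk thus tends to $\chi^2=\Psi(J)$.

**Lower bound.** Fix $0<D<\infty$, and draw $\theta$ uniformly from the sphere of radius $D$ about $o$. Write $X=(X_1,\dots,X_n)$. Let $\Pi_X$ be the totally geodesic span of $o,X_1,\dots,X_n$, and let $\iota_X$ be the reflection across $\Pi_X$.

The law of $(\theta,X)$ is invariant under the group $O(d)$ of all isometries fixing $o$. Let $Q$ be an independent Haar element of this group. Then
$$(\iota_{QX}Q\theta,\ QX)=(Q\iota_X\theta,\ Q\iota_XX),$$
and $Q\iota_X$ is Haar distributed given $(\theta,X)$. Hence $(\iota_X\theta,X)$ has the same law as $(\theta,X)$. For every estimator $\delta$, the triangle inequality now gives
$$\begin{aligned}\mathbb E\operatorname{dist}^2(\delta,\theta)&=\tfrac12\mathbb E\big[\operatorname{dist}^2(\delta,\theta)+\operatorname{dist}^2(\delta,\iota_X\theta)\big]\\&\ge\tfrac14\mathbb E\operatorname{dist}^2(\theta,\iota_X\theta)=\mathbb E\operatorname{dist}^2(\theta,\Pi_X).\end{aligned}$$
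By (9), $\operatorname{dist}^2(\theta,\Pi_X)\to\Psi(J+\coth^2D)$ in probability. Fatou's lemma proves the lower bound for finite $D$. Letting $D\to\infty$ afterwards proves it for $D=\infty$.

**Upper bound.** Note that $1/(J-1)=\sinh^2\chi$. The estimator (3) moves $\bar X$ towards $o$ by a distance that is continuous in $L$. As $L\to\infty$, this distance tends to $\frac12\log(1+2\sinh^2\chi)$, so it is bounded by a constant $C_\chi$.

Let $\varphi_d$ be the angle at $\theta$ between $\bar X$ and $U_0$. The law of $(\chi_d,\varphi_d)$ does not depend on $\theta$, and $\varphi_d\to\pi/2$ in probability by isotropy. The error of $\hat\theta$ is a function $\mathrm{err}(D,\chi_d,\varphi_d)$ of a triangle in $\mathbb H^2$, and it is at most $\chi_d+C_\chi$.

This function extends continuously to $D=\infty$, where $o$ becomes an ideal point, because the direction and the length of the step both converge locally uniformly. Compactness of $[0,\infty]$ and uniform integrability give
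$$\sup_\theta\big|\mathcal R(\theta,\hat\theta)-\mathrm{err}(D,\chi,\pi/2)^2\big|\longrightarrow0.$$

It remains to evaluate the error in a right triangle with legs $D$ and $\chi$. It is zero if $D=0$. Otherwise, the hypotenuse $[o,\bar X]$ satisfies $\cosh L=\cosh D\cosh\chi$. Let $x$ be the distance from $o$ to the foot of the altitude from $\theta$. The cosine of the angle at $o$ equals both $\tanh D/\tanh L$ and $\tanh x/\tanh D$. Therefore
$$\tanh x=\frac{\tanh^2D}{\tanh L}=\Big(1-\frac{\sinh^2\chi}{\sinh^2L}\Big)\tanh L.$$
This is (3), so $\hat\theta$ is the foot of the altitude. By (9),
$$\mathrm{err}(D,\chi,\pi/2)^2=\Psi(\coth^2\chi+\coth^2D)=\Psi(J+\coth^2D).$$
This expression increases with $D$, so its supremum over each ball matches the lower bound. ∎

## D SPD Manifold Results

**Proof of Proposition 4.2.** We first bound $w$. Let $k$ be Haar distributed on $SO(p)$, let $\ell=\ell(k)$, and let $E_j$ be the span of the first $j$ columns of $k$. The law of $E_j$ is $O(p)$-invariant.

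Column $j$ of $\ell$ has $j$-th entry one and spans the line $E_j\cap\operatorname{span}(e_j,\dots,e_p)$. By invariance, this line is uniform in $\operatorname{span}(e_j,\dots,e_p)$. Each subdiagonal entry of $\ell$ is therefore distributed as a ratio of two independent standard Gaussians, so it is standard Cauchy.

Similarly, $\ell^{-1}k$ is upper triangular, so row $i$ of $\ell^{-1}$ spans the line $E_{i-1}^\perp\cap\operatorname{span}(e_1,\dots,e_i)$. This line is uniform in $\operatorname{span}(e_1,\dots,e_i)$, and the row has $i$-th entry one. The subdiagonal entries of $\ell^{-1}$ are thus also standard Cauchy.

Let $\Xi\ge1$ be the largest absolute entry of $\ell$ and $\ell^{-1}$. A union bound gives $\mathbb P(\Xi>x)\le p^2/x$ for $x\ge1$. All singular values of $\ell$ lie in $[(p\Xi)^{-1},p\Xi]$, so
$$\omega(k)=\|\log(\ell\ell^\top)\|_F\le2\sqrt p\,\log(p\Xi),\qquad\text{and hence}\qquad w\lesssim\sqrt p\log p.$$

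We have $d\asymp p^2$, $h^2\asymp p^3$ and $r=p$. Lemma 6.3 gives the risk of $X_1$, the lower bound $\mathcal R_n^*\gtrsim\min\{p^2\sigma^2,p\}/n$, and the matching upper bound when $p\sigma^2\le1$. Theorem 3 gives $\mathcal R_n^*\lesssim p(\sigma^2+\log^2p)/n$.

Finally, suppose that $\sigma\ge C\log p$ with $C$ large. Lemma 6.3(3) gives $\nu-2w\gtrsim\sqrt p\,\sigma$, so Theorem 3 yields $\mathcal R_1^*\asymp p\sigma^2$. ∎
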